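# A Square-Root Law for Links and Speed in Gossip on Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip algorithm of Salehisadaghiani and Pavel, each player estimates only the actions of its neighbors in a connected interference graph. We ask how many edges of this graph must serve as communication links for the estimates to mix at the best possible speed, when the call probabilities may be designed. Let $s$ be the fewest links with which they mix at all, $T$ the least relaxation time with unlimited links, and $m$ the number of stored values. We prove that $M\ge 2s$ links suffice for relaxation time
$$O\big(T+s\,(T\log(m/T)/M)^2\big).$$
Hence $O(\sqrt{sT}\log(m/T))$ links give the optimal speed up to a constant factor. Explicit graphs show that the whole trade-off, including the logarithm, is sharp for all orders of magnitude $s\le T\le m\le s^2$. A companion law holds when the owner of an action does not average it. Under a prearranged schedule, this second law bounds the number of calls needed to find a Nash equilibrium of a strongly monotone Lipschitz game, up to condition-number and logarithmic factors.

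## I. INTRODUCTION

In a graphical game, a player's cost depends on its own action and on those of its neighbors in an *interference graph* $G_I$. Interference may be dense while communication links are expensive. Salehisadaghiani and Pavel [1] therefore let the players gossip over a subgraph $G_C\subseteq G_I$. Each player stores estimates of its interference neighbors only, and two players in a call average the estimates they have in common. The graph $G_C$ is required to contain a maximal triangle-free spanning subgraph of $G_I$, which is presented there as the sparsest choice. Speed is measured by an eigenvalue $\gamma$ of the expected communication matrix.

This suggests two design problems: find the sparsest network that works, and find the fastest network. We ask what lies between them. *How many links does full speed require, and how much speed is lost with fewer?*

*Literature review.* The algorithm of [1] extends the one for fully coupled games in [2]. Bianchi and Grammatico [3] treat general allocations of estimates and require the holders of each variable to be connected. Minimizing the number of links under such constraints is the topic-connected overlay problem, for which a greedy method gives a logarithmic approximation [4], [5]. That problem ignores speed. Boyd et al. [6] optimize call probabilities for a single averaging problem, without a budget on links.

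For a single averaging problem on $N$ nodes, the sparsifiers of Batson, Spielman and Srivastava [7] give the optimal order of speed with $O(N)$ links. Smaller budgets and edge augmentation are studied in [8], [9]. In a graphical game, however, one set of links must serve $N$ overlapping averaging problems. The relevant general tools sparsify sums of positive semidefinite matrices. The theorem of de Carli Silva, Harvey and Sato [10] keeps a number of terms proportional to the dimension, which here exceeds the number of edges of $G_I$. The instance-dependent bound of Basu, Kothari, Liu and Meka [11] can also be of that order when far fewer links suffice (Section V-A). We know of no earlier sharp trade-off between links and speed in this setting.

*Contributions.* Throughout, $G_I$ is connected, links are edges of $G_I$, and the designer chooses the call probabilities. Let $s,T,m$ be as in the abstract, and put $\Lambda=\log_2(m/T)$.

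1. With $M\ge2s$ links, the relaxation time can be made $O(T+s(T\Lambda/M)^2)$ (Theorem 1). In particular, whenever $O(N)$ links work at all, $O(N^{3/2})$ links give the optimal order of speed.
2. For all orders of magnitude $s\le T\le m\le s^2$, some graph attains this bound at every such $M$ (Theorem 2). In one example, convergence takes $\Theta(N)$ links, full speed takes $\Theta(N^{3/2})$, and the triangle-free requirement of [1] takes $\Theta(N^2)$.
3. In the Nash iteration of [1], owners do not average their own actions. This leads to a second relaxation time, which obeys the same law with $m$ in place of $T$ and no logarithm. It is, up to a constant, a lower bound on the calls needed to move all estimates by a fixed amount, under any schedule (Theorem 3). For strongly monotone Lipschitz games, a prearranged schedule attains it up to condition-number and logarithmic factors (Theorem 4).

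Our design combines a heavily weighted backbone with a few extra edges, an idea taken from ultrasparsifiers [8]. Sampling and then repairing is the alteration method for covering problems [12]. The main difficulty is to carry out the repair for eigenvalue constraints, where a single bad eigenvector can be spread over a whole neighborhood. We use Maz'ya's truncation argument [13] and the Talagrand–Bousquet inequality [14] to confine all failures to a small set of players.

Section II states the problem, and Section III gives the design. Sections IV and V prove the upper and lower bounds. Section VI treats Nash seeking. The lemmas are proved in the Appendix.

### A. Notations and Notions

The letters $c,C,C_0$ denote positive absolute constants, which we do not optimize. We write $a\asymp b$ if $cb\le a\le Cb$, and $a_+=\max(a,0)$. For a function $f$ on a finite set $S$ and a subset $P\subseteq S$, put
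$$\operatorname{Var}(f)=\min_{z\in\mathbb R}\sum_{i\in S}(f_i-z)^2,\qquad \operatorname{osc}_Pf=\max_Pf-\min_Pf .$$

## II. PROBLEM STATEMENT

**Assumption 1.** The graph $G_I=(V,E_I)$ is undirected and connected, with $N\ge2$ vertices.

Let $S_l$ consist of player $l$ and its neighbors. These are the players who hold a copy of the action $x_l$, and $l$ is its *owner*. Put $m_l=|S_l|$ and $m=\sum_lm_l$, so that $2|E_I|<m\le4|E_I|$.

A *weighting* is a map $w:E_I\to[0,\infty)$. Its *links* are the edges of positive weight, and $|w|$ is its total weight. For $f,g:S_l\to\mathbb R$, define
$$\mathcal E^l_w(f,g)=\sum_{\{i,j\}\in E_I,\ i,j\in S_l}w_{ij}(f_i-f_j)(g_i-g_j),\qquad \mathcal E_w^l(f)=\mathcal E_w^l(f,f).$$

A gossip rule is a weighting $p$ with $|p|=1$. Its links form $G_C$, and the edge $\{i,j\}$ is called with probability $p_{ij}$. The communication matrix $W$ of [1] averages the callers' copies of $x_l$ for every $l$ with $i,j\in S_l$. Let $\Pi$ replace all copies of each action by their mean. As in [1, Lemma 6], set
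$$\gamma(p)=\lambda_{\max}\big(\mathbb E[(W-\Pi)^{\mathsf T}(W-\Pi)]\big).$$
We call $1/(2(1-\gamma(p)))$ the *relaxation time* of $p$.

**Definition 1.** A weighting $w$ is *mixing* if $\operatorname{Var}(f)\le\mathcal E_w^l(f)$ for all $l$ and all $f:S_l\to\mathbb R$. It is *pinning* if, for all such $l$ and $f$,
$$\sum_{i\in S_l}(f_i-f_l)^2\le\mathcal E_w^l(f).$$
Let $T(M)$ and $T_0(M)$ be the least total weights of mixing and pinning weightings, respectively, with at most $M$ links. Put
$$s=\min\{M:T(M)<\infty\},\qquad T=\min_MT(M),\qquad \Lambda=\log_2(m/T).$$

Pinning implies mixing, so $T_0(M)\ge T(M)$.

**Lemma 1.** *Under Assumption 1:*

i) *$T(M)$ is the least relaxation time of a gossip rule with at most $M$ links.*

ii) *$s$ is the least number of edges of a spanning subgraph of $G_I$ in which every $S_l$ induces a connected graph.*

iii) *$N/4\le T\le|E_I|=\min_MT_0(M)$. In particular, $\Lambda>1$.*

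*Proof.* See Appendix.

Our objective is to determine how large $T(M)$ and $T_0(M)$ can be, given $s$, $T$ and $m$.

## III. DESIGN OF THE COMMUNICATION GRAPH

Fix an integer $r\ge1$ and a mixing weighting $w$ with $|w|=T$. Put
$$\delta=T/m=2^{-\Lambda},\qquad K=2\cdot10^6\Lambda .$$
The design has three steps. Weights that land on the same edge are added.

**1- *Backbone Step.*** Take a subgraph with $s$ edges as in Lemma 1(ii), and give each of its edges weight $r^2-1$. Denote the resulting quadratic form on $S_l$ by $\mathcal B_l$.

**Lemma 2.** *If $m_l<r$, then $\sum_{i\in S_l}(f_i-f_l)^2\le\mathcal B_l(f)$ for all $f$. If $m_l\ge r$, then $S_l$ has a partition $\mathcal P_l$ into blocks with sizes in $[r,3r)$ such that, for all $f$,*
$$r\sum_{P\in\mathcal P_l}(\operatorname{osc}_Pf)^2\le4\mathcal B_l(f).\tag{1}$$

*Proof.* See Appendix.

Neighborhoods with $m_l<r$ need no further attention. For the others, put $n_l=|\mathcal P_l|\le m_l/r$ and choose a representative $i_P$ in each block $P$.

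**2- *Sampling Step.*** Draw $q=\lceil KT/r\rceil$ edges independently from the distribution $w/T$, and give each draw weight $T/q$. The resulting weighting $\hat w$ satisfies $\mathbb E\hat w=w$ and $|\hat w|=T$. Put
$$\mathcal D_l=\mathcal B_l+\mathcal E^l_{\hat w}.$$

The sample may leave parts of $S_l$ poorly connected. We locate them as follows.

**Definition 2.** For $A\subseteq B\subseteq\mathcal P_l$, let $\mathcal U(A,B)$ be the set of functions $u:S_l\to[0,1]$ that equal $1$ on the blocks of $A$ and $0$ on the blocks outside $B$. The pair $(A,B)$ is *weak* if
$$|B|\le\tfrac78n_l,\qquad |A|\ge\tfrac1{100}|B|,\qquad \min_{u\in\mathcal U(A,B)}\mathcal D_l(u)\le\tfrac1{400}\,r|B|.$$

**3- *Repair Step.*** The pair $(\emptyset,\emptyset)$ is weak. Choose a weak pair $(A_l,X_l)$ with $|X_l|$ as large as possible.

- If $|X_l|>n_l/8$, let $Y_l=\mathcal P_l$.
- Otherwise, let $Y_l$ consist of $X_l$ and any $|X_l|$ other blocks.

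In both cases $|Y_l|\le8|X_l|$. For each $P\in Y_l$ with $i_P\ne l$, give weight $r$ to $\{l,i_P\}$, which is an edge of $G_I$. These links contribute
$$\mathcal R_l(f)=r\sum_{P\in Y_l}(f_{i_P}-f_l)^2 .$$

## IV. SPEED WITH A LIMITED NUMBER OF LINKS

The analysis has two parts. We first show that few repairs are needed, and then that they are enough.

### A. Size of the Repair

**Lemma 3.** *A fixed pair $(A,B)$ with $|B|=b\ge1$ is weak with probability at most $\exp(-Kb/40000)$. Consequently, $\mathbb E|X_l|\le5\delta n_l$.*

*Proof.* See Appendix.

### B. Mixing after the Repair

**Lemma 4.** *For every outcome of the sampling, every $l$ with $m_l\ge r$, and every $f:S_l\to\mathbb R$,*
$$\operatorname{Var}(f)\le C_0\big(\mathcal D_l(f)+\mathcal R_l(f)\big).\tag{2}$$
*If one takes $Y_l=\mathcal P_l$, then*
$$\sum_{i\in S_l}(f_i-f_l)^2\le24\,\mathcal B_l(f)+6\,\mathcal R_l(f).\tag{3}$$

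*Proof.* See Appendix.

**Theorem 1.** *Under Assumption 1, for every integer $M\ge2s$,*
$$T(M)\le C\Big(T+s\Big(\frac{T\Lambda}{M}\Big)^2\Big),\tag{4}$$
$$T_0(M)\le6m+288\,s\Big(\frac mM\Big)^2.\tag{5}$$

*Proof.*

***Procedure:*** *We count the links and the weight used in Section III, and then choose $r$ to meet the budget.*

By Lemma 3,
$$\mathbb E\sum_l|Y_l|\le40\,\delta m/r=40\,T/r .$$
Fix an outcome with $\sum_l|Y_l|\le40T/r$. By Lemmas 2 and 4, multiplying all weights by $C_0$, which we may take to be at least $1$, gives a mixing weighting. It has
$$\text{fewer than } s+1+(K+40)T/r\ \text{ links},\qquad \text{total weight at most } C_0\big((r^2-1)s+41T\big).\tag{6}$$
Take $r=\lceil4(K+40)T/M\rceil$. The number of links is then less than $M+1$, hence at most $M$. Since $\lceil a\rceil^2-1\le3a^2$ for all $a>0$, inequality (4) follows.

For (5), omit the sample, take $r=\lceil2m/M\rceil$, and set $Y_l=\mathcal P_l$ whenever $m_l\ge r$. This uses at most $s+m/r\le M$ links. Multiply the backbone weights by $24$ and the repair weights by $6$. By Lemma 2 and (3), the result is pinning. Its total weight is at most $24(r^2-1)s+6m$, which gives (5). ∎

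**Corollary 1.** *Under Assumption 1, some gossip rule with $O(\sqrt{sT}\,\Lambda)$ links has relaxation time $O(T)$. Some pinning weighting with $O(\sqrt{sm})$ links has the optimal order of total weight, $O(m)$. Both link counts are $O(N\sqrt s)$.*

*Proof.* For $r=1$ the backbone has weight zero, so the term $s$ disappears from the link count in (6). This shows $s\le CT\Lambda$, and hence $s\le C\sqrt{sT}\,\Lambda$. Apply (4) with $M=2s+\lceil\sqrt{sT}\,\Lambda\rceil$ and (5) with $M=2s+\lceil\sqrt{sm}\rceil$. Finally, $\sqrt T\,\Lambda\le2\sqrt m\le2N$. ∎

**Remark 1.** We do not claim that $X_l$ can be found efficiently. However, the proof of Lemma 3 also works with $\delta=1/(10m)$ and $K=2\cdot10^6\log_2(10m)$. With probability at least $1/2$, every $X_l$ is then empty. Thus sampling alone gives (4) with $\log m$ in place of $\Lambda$.

## V. SHARPNESS OF THE TRADE-OFF

For integers $k,d\ge1$, put $n=k2^d$. The graph $\Gamma(k,d)$ has three kinds of vertices:

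- a *path* $V_1=\{u_1,\dots,u_n\}$;
- a clique of *hubs* $V_2=\{1,\dots,k\}\times\mathbb F_2^d$;
- pairwise nonadjacent *probes*, forming a separate copy $V_3$ of $\{1,\dots,k\}\times(\mathbb F_2^d\setminus\{0\})$.

Every path vertex is adjacent to every hub and every probe. The probe $(a,y)$ is adjacent to the $2^{d-1}$ hubs $(a,z)$ with $y\cdot z=1$. This incidence is the standard integrality-gap example for set cover [15, Ch. 13].

For a probe $v$, let $D_v$ consist of $v$ and its hubs. Then $S_v=V_1\cup D_v$.

**Lemma 5.** *For $\Gamma(k,d)$,*
$$n\le s\le5n,\qquad nk/32\le T\le8nk,\qquad n^2\le m\le9n^2 .$$
*Every set of vertices that meets all the sets $D_v$ has at least $kd$ elements.*

*Proof.* See Appendix.

**Theorem 2.** *Let $1\le\bar s\le\bar T\le\bar m\le\bar s^2$. There is a connected interference graph with $s\asymp\bar s$, $T\asymp\bar T$ and $m\asymp\bar m$ such that, for every $M\ge s$,*
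$$T(M)\ge c\Big(T+s\Big(\frac{T\Lambda}M\Big)^2\Big).\tag{7}$$
*If $\bar T=\bar m$, this graph also satisfies $T_0(M)\ge c\,(m+s(m/M)^2)$.*

*Proof.*

***Procedure:*** *With few links, some probe's neighborhood contains a long interval of the path that is attached only at its ends. This gives (7) for $\Gamma(k,d)$. Joining copies then gives the required parameters.*

Let $w$ be a mixing weighting of $\Gamma(k,d)$ with at most $M$ links, and let $t=|w|$. We claim that
$$t\ge c\big(nk+n(nkd/M)^2\big).\tag{8}$$
Put $\ell=\lfloor nkd/(8M)\rfloor$. If $\ell=0$, the claim follows from $t\ge nk/32$. Suppose $\ell\ge1$. Since $M\ge n\ge kd$, we have $\ell\le n/8$. The path contains
$$J=\lfloor n/\ell\rfloor\ge n/(2\ell)\ge4M/(kd)$$
disjoint intervals of $\ell$ vertices.

At most $J/4$ of these intervals have $kd$ or more links to $V_2\cup V_3$. At most $J/2$ have incident weight greater than $4t/J$, because an edge meets at most two intervals. Choose an interval $I$ with neither property. By Lemma 5, there is a probe $v$ with no link between $I$ and $D_v$.

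Define $f$ on $S_v$ to be $\min(i,\ell+1-i)$ at the $i$-th vertex of $I$, and zero elsewhere. It changes by at most $1$ across each link inside $S_v$, and only across links incident to $I$. It vanishes on at least half of $S_v$. Hence
$$\frac{\ell^3}{24}\le\frac12\sum_if_i^2\le\operatorname{Var}(f)\le\mathcal E_w^v(f)\le\frac{4t}J .$$
Thus $t\ge n\ell^2/192$. Together with $\ell\ge nkd/(16M)$ and $t\ge nk/32$, this proves (8).

Now join $g$ copies of $\Gamma(k,d)$ in a chain, using $g-1$ pairwise disjoint new edges. Each $S_l$ gains at most one vertex $l'$, whose only neighbor in $S_l$ is $l$. A mixing weighting of the chain restricts to a mixing weighting of each copy, as one sees by setting $f_{l'}=f_l$.

Conversely, the variance of $f$ on an enlarged neighborhood is at most three times its old variance plus $2(f_{l'}-f_l)^2$. So tripling mixing weightings of the copies, and giving the new edges weight $2$, yields a mixing weighting of the chain. Therefore the chain has
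$$s\asymp gn,\qquad T\asymp gnk,\qquad m\asymp gn^2,\qquad\Lambda\le Cd .$$
Sum (8) over the copies. By convexity of $a\mapsto a^{-2}$,
$$T(M)\ge c\big(gnk+gn(gnkd/M)^2\big),$$
which implies (7). The stated parameters are obtained with
$$k=\lceil\bar T/\bar s\rceil,\qquad d=\lceil\log_2(2\bar m/\bar T)\rceil,\qquad g=\lceil\bar s^2/\bar m\rceil .$$
The last assertion follows from $T_0(M)\ge T(M)$ and $\Lambda>1$. ∎

**Remark 2.** Every connected graph satisfies $T\le m\le4s^2$ and $s\le CT\Lambda$. Up to constants, Theorem 2 therefore omits only the window $T<s\le CT\Lambda$.

### A. Example

For $\Gamma(k,1)$ we have $s\asymp N$ and $T\asymp m\asymp N^2$. Theorem 1 and (8) give
$$T(M)\asymp T_0(M)\asymp N^2+N^5/M^2\qquad(M\ge2s).\tag{9}$$

Suppose instead that $G_C$ contains a maximal triangle-free spanning subgraph, as in [1]. Then $u_i$ is within distance two of every probe $v$ in $G_C$. This forces a link between $\{u_{i-1},u_i,u_{i+1}\}$ and $D_v$. By Lemma 5, there are at least $k\lfloor n/3\rfloor$ links. The three requirements are thus separated:

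| Requirement on $G_C$ for $\Gamma(k,1)$ | Fewest links |
|---|---|
| $\gamma<1$ | $\Theta(N)$ |
| Optimal relaxation time, up to a sufficiently large constant | $\Theta(N^{3/2})$ |
| Contains a maximal triangle-free spanning subgraph | $\Theta(N^2)$ |

Among the $nk$ edges between the path and the probes, each is a bridge in the neighborhood of its probe. None is spectrally dominated by the others, so the connectivity threshold of [11] is $\Theta(N^2)$ here.

At the other extreme, $\Gamma(1,d)$ has $s\asymp T\asymp N$, yet relaxation time $O(T)$ requires $\Omega(N\log N)$ links. The linear link count that [7] gives for one averaging problem thus fails even when both $s$ and $T$ are linear.

## VI. CONVERGENCE RATE OF NASH SEEKING

Let the action sets be compact intervals. After translation and a common rescaling, $0\in\Omega_i\subseteq[0,1]$. The cost $J_i$ depends on the actions in $S_i$ and is convex and differentiable in $x_i$. Write $F=(\nabla_{x_i}J_i)_{i\in V}$.

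We refer to the iteration of [1] as *Algorithm 1*. Player $i$ stores $y^i_l$ for $l\in S_i$, with $y^i_i=x_i$. In a call, the two copies of each common variable are replaced by their mean, except that an owner's entry is unchanged. Each caller then takes a projected gradient step using its estimates. We allow any order of calls and any nonnegative step sizes. All values start at zero.

**Theorem 3.** *Suppose that Algorithm 1 makes $\tau$ calls on at most $M$ distinct links, after which all stored values are at least $1/2$. Then*
$$\tau\ge T_0(M)/8\ge|E_I|/8 .$$
*This holds for all costs, step sizes and orders of calls, including adaptive ones.*

*Proof.*

***Procedure:*** *We show that eight times the call counts form a pinning weighting.*

Let $w_{ij}$ count the calls on $\{i,j\}$. Fix $l$ and $f:S_l\to\mathbb R$ with $f_l=0$, and put
$$\Psi=\sum_{i\in S_l}f_i^2\,(y^i_l)^2.$$
Gradient steps do not change $\Psi$. A call between $l$ and $j$ raises it by at most $f_j^2=(f_j-f_l)^2$.

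Consider a call between $i,j\in S_l\setminus\{l\}$ with $(f_i,f_j)\neq(0,0)$, and let $y\in[0,1]$ be their new common value. By Cauchy–Schwarz, their old contribution to $\Psi$ was at least $4y^2f_i^2f_j^2/(f_i^2+f_j^2)$. The increase is therefore at most
$$y^2\,\frac{(f_i^2-f_j^2)^2}{f_i^2+f_j^2}\le2(f_i-f_j)^2 .$$
All other calls leave $\Psi$ unchanged. At the end, $\frac14\sum_if_i^2\le\Psi\le2\mathcal E^l_w(f)$. Hence $8w$ is pinning, and Lemma 1(iii) completes the proof. ∎

Theorem 3 shows that $\gamma$ alone does not determine the cost of Algorithm 1. If one player interferes with everyone, the star at that player gives $T\le N-1$, although $|E_I|$ may be of order $N^2$.

The smaller quantity $T(M)$ can be attained by borrowing the average-tracking device of [16]. In the *tracking variant*, player $l$ keeps $x_l$ separately, and $y^l_l$ is averaged like every other copy. When $x_l$ changes by $\Delta$, the player adds $m_l\Delta$ to $y^l_l$. Gradients are evaluated at the player's own action and the projections of its estimates onto the action sets.

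**Assumption 2.** $F$ is $\mu$-strongly monotone and $\rho$-Lipschitz on $\prod_i\Omega_i$. We put $\kappa=\rho/\mu$ and denote the unique Nash equilibrium by $x^*$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $M\ge s$, and let $0<\epsilon<1/2$. Put $t=T_0(M)$ for Algorithm 1 and $t=T(M)$ for the tracking variant. There is a prearranged random schedule on at most $M$ links, with step sizes in $\{0,\mu/\rho^2\}$, that depends on the game only through $G_I,\mu,\rho$ and has the following property. After*
$$O\big(\kappa^2\,t\,\log(N\kappa)\log(N\kappa/\epsilon)\big)$$
*calls, with probability at least $1-\epsilon$, all actions and stored values are within $\epsilon$ of their equilibrium values.*

*Proof.*

***Procedure:*** *We arrange the calls in epochs, each of which performs one inexact projected gradient step.*

Let $w$ attain $t$, and put $\eta^i_l=y^i_l-x_l$. Algorithm 1 maintains $\eta^l_l=0$, and the variant maintains $\sum_i\eta^i_l=0$. With zero step sizes, a call on $\{i,j\}$ lowers $\|\eta\|^2$ by at least
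$$\tfrac12\sum_{l:\ i,j\in S_l}(\eta_l^i-\eta_l^j)^2 .$$
By Definition 1, a call drawn from $w/t$ therefore multiplies $\mathbb E\|\eta\|^2$ by at most $1-1/(2t)$.

Put $\theta=1/(2\kappa^2)$ and $\zeta=\theta/(8N)$. An epoch consists of $\lceil4t\ln(1/\zeta)\rceil$ independent calls drawn from $w/t$, followed by the edges of a spanning tree of the links. Each player uses step size $\mu/\rho^2$ in its last call of the epoch, and zero otherwise. No player is called after its step, so we may regard all steps as taken together at the end of the epoch.

The exact projected gradient map contracts by the factor $\sqrt{1-\kappa^{-2}}\le1-\theta$. Using estimates changes the gradient vector by at most $\rho\|\eta\|$. A change $\Delta x$ of the actions changes $\eta$ by at most $N\|\Delta x\|$ in norm.

Let $a,b$ be the root mean squares of $\|x-x^*\|$ and $\|\eta\|$ before an epoch, and $a',b'$ those after it. Then
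$$a'\le(1-\theta)a+\zeta b,\qquad b'\le\zeta b+N(a+a')\le2Na+2N\zeta b .$$
It follows that $a+\theta b/(4N)$ contracts by the factor $1-\theta/2$ in each epoch. Its initial value is at most $\sqrt N$. After $O(\kappa^2\log(N\kappa/\epsilon))$ epochs we have $a+b\le\epsilon^2$, and Markov's inequality gives the stated accuracy. Each epoch has $O(t\log(N\kappa))$ calls, because $N\le4t$. ∎

**Remark 3.** Take bounded $\kappa$, $\epsilon=1/4$ and $x^*\in[3/4,1]^N$. By Theorems 3 and 4, the number of calls that Algorithm 1 needs on the best $M$ links lies between $cT_0(M)$ and $CT_0(M)\log^2N$. On $\Gamma(k,1)$, for $M\ge2s$, it is therefore given by (9) up to a factor $O(\log^2N)$.

## VII. CONCLUSIONS

With designed call probabilities, the optimal order of speed in a graphical game needs no more links than a constant times the geometric mean $\sqrt{sT}$ times $\log(m/T)$. For smaller budgets of at least $2s$ links, the relaxation time grows at most quadratically as links are removed. Both statements are sharp in the worst case over the range of Theorem 2. We have not determined the trade-off for budgets between $s$ and $2s$, or under the uniform choice of neighbors used in [1].

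## APPENDIX

*Proof of Lemma 1.* The matrices $W$ and $\Pi$ are orthogonal projections with $W\Pi=\Pi$. Hence $\gamma(p)=\lambda_{\max}(\mathbb EW-\Pi)$. On the copies of $x_l$, the quadratic form of $\mathbb EW$ is $\|f\|^2-\frac12\mathcal E_p^l(f)$. Thus
$$2(1-\gamma(p))=\min_l\ \min_{f\text{ nonconstant}}\frac{\mathcal E_p^l(f)}{\operatorname{Var}(f)} .$$
The relaxation time is therefore the least $t$ for which $tp$ is mixing, which proves (i). The minimum is positive exactly when every $S_l$ induces a connected graph of links, which proves (ii).

The weighting $w\equiv1$ is pinning. Now test Definition 1 with the indicator of $l$. The weight incident to $l$ is at least $1-1/m_l\ge1/2$ for a mixing weighting, and at least $m_l-1$ for a pinning one. Summing over $l$ proves (iii). ∎

*Proof of Lemma 2.* Take a spanning tree of $S_l$ in the backbone. If $m_l<r$, apply Cauchy–Schwarz along the tree path from $l$ to each other vertex, and use $(m_l-1)^2\le r^2-1$. If $r=1$, use singleton blocks.

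Otherwise, root the tree. While it has at least $3r$ vertices, choose a deepest vertex $v$ with at least $r$ proper descendants. Each child subtree of $v$ has at most $r$ vertices. Collect child subtrees until their total size first reaches $r$, make their union a block, and delete it. This block has fewer than $2r$ vertices, and the deleted edges connect it through $v$. The final remainder is a tree with size in $[r,3r)$, and it forms the last block.

The blocks thus lie in edge-disjoint trees, each with fewer than $3r$ edges. By Cauchy–Schwarz, $(\operatorname{osc}_Pf)^2$ is at most $3r$ times the sum of squared differences on the tree of $P$. Since $3r^2\le4(r^2-1)$ for $r\ge2$, inequality (1) follows. ∎

*Proof of Lemma 3.* We use the following inequality of Bousquet [14]. Let $e_1,\dots,e_q$ be independent and identically distributed. Let $\mathcal F$ be a countable family of functions with $\mathbb E\varphi(e_1)=0$, $|\varphi|\le\beta$ and $q\,\mathbb E\varphi(e_1)^2\le\sigma^2$. Then $Z=\sup_{\varphi\in\mathcal F}\sum_j\varphi(e_j)$ satisfies, for $x>0$,
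$$\Pr\Big[Z\ge\mathbb EZ+\sqrt{2x(\sigma^2+2\beta\,\mathbb EZ)}+\beta x/3\Big]\le\exp(-x).\tag{10}$$

Drop the index $l$. We may assume that $(A,B)$ satisfies the two size conditions of Definition 2. Put $\mathcal U=\mathcal U(A,B)$ and $\nu=rb/200$.

*Step 1: linearization.* Every $u\in\mathcal U$ takes each of the values $0$ and $1$ on at least $rb/100$ vertices. Hence $\mathcal E_w(u)\ge\operatorname{Var}(u)\ge\nu$.

Let $h_0$ minimize $\mathcal E_w$ on the compact convex set $\mathcal U$. Then $\mathcal E_w(h_0,u)\ge\mathcal E_w(h_0)$ for all $u\in\mathcal U$. The function $h=\nu h_0/\mathcal E_w(h_0)$ satisfies
$$0\le h\le1,\qquad\mathcal E_w(h)\le\nu,\qquad\mathcal E_w(h,2u-h)\ge\nu\quad(u\in\mathcal U).$$
Only a function in $\mathcal U'=\{u\in\mathcal U:\mathcal B(u)\le\nu\}$ can make the pair weak, so assume that $\mathcal U'$ is nonempty. Define
$$\Phi(u)=\mathcal E_w(h,u)-\mathcal E_{\hat w}(h,u),\qquad Z=\sup_{u\in\mathcal U'}\Phi(2u-h).$$
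Since $\mathcal E_{\hat w}(u-h)\ge0$, every $u\in\mathcal U'$ satisfies
$$\mathcal E_{\hat w}(u)\ge\mathcal E_{\hat w}(h,2u-h)\ge\nu-Z .$$
So if the pair is weak, then $Z\ge\nu/2$.

*Step 2: the mean of $Z$.* Orient the edges arbitrarily. Write $\nabla_eu=u_i-u_j$ if $e=(i,j)$ lies inside $S_l$, and $\nabla_eu=0$ otherwise. Use the Hilbert norm
$$\|u\|_*^2=\sum_iu_i^2+4\mathcal B(u).$$
For $i$ in a block $P$, inequality (1) gives
$$u_i^2\le2\min_Pu^2+2(\operatorname{osc}_Pu)^2\le\frac2r\|u\|_*^2 .$$
Hence each functional $\nabla_e$ has squared dual norm at most $8/r$.

The functional $-\Phi$ is the sum of the $q$ independent functionals $(T/q)(\nabla_{e_j}h)\nabla_{e_j}$, after centering. Since $T/q\le r/K$, its dual norm satisfies
$$\mathbb E\|\Phi\|^2\le\frac Tq\,\mathcal E_w(h)\,\frac8r\le\frac{8\nu}K .$$
On $\mathcal U'$ we have $\|u\|_*^2\le3rb+4\nu=604\nu$. Also $\mathbb E\Phi(h)=0$. Therefore
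$$\mathbb EZ\le2\sqrt{604\nu\cdot8\nu/K}\le\nu/10 .$$

*Step 3: concentration.* A draw $e$ contributes $(T/q)\,\nabla_eh\,\nabla_e(2u-h)$ to $\mathcal E_{\hat w}(h,2u-h)$. Here $|\nabla_eh|\le1$ and $|\nabla_e(2u-h)|\le3$. Thus (10) applies, over a countable dense subset of $\mathcal U'$, with $\beta=6r/K$ and $\sigma^2=9\nu r/K$.

Take $x=\nu K/(200r)=Kb/40000$. The threshold in (10) is then at most
$$\nu\big(0.1+\sqrt{0.102}+0.01\big)<\nu/2 .$$
This proves the first assertion.

*Step 4: union bound.* For $b\ge\delta n$, there are at most $\binom nb2^b\le(6/\delta)^b$ pairs with $|B|=b$. Since $\delta=2^{-\Lambda}\le1/2$,
$$\Pr[|X|=b]\le(6/\delta)^b\exp(-50\Lambda b)\le\delta^b .$$
Hence $\mathbb E|X|\le\delta n+\sum_{b\ge1}b\delta^b\le\delta n+4\delta\le5\delta n$. ∎

*Proof of Lemma 4.* Drop the index $l$ from $\mathcal P,n,X,Y,\mathcal D,\mathcal R$. For $i\in P$,
$$(f_i-f_l)^2\le2(\operatorname{osc}_Pf)^2+2(f_{i_P}-f_l)^2 .$$
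Summing over $i$ and using (1) proves (3). It also proves (2) when $|X|>n/8$. Assume from now on that $|X|\le n/8$. Let $u_0\in\mathcal U(A_l,X)$ satisfy $\mathcal D(u_0)\le r|X|/400$.

*Step 1: bounded functions.* Let $u:S_l\to[0,1]$ vanish identically on at least $n/4$ blocks. Among the blocks outside $X$, let $A$ be those where $u\equiv1$, and $B$ those where $u\not\equiv0$. We claim that
$$|A|\le|B|/100+400\,\mathcal D(u)/r.\tag{11}$$
If this fails, then $B\neq\emptyset$, $|A|>|B|/100$ and $\mathcal D(u)<r|B|/400$. The function $\max(u,u_0)$ lies in $\mathcal U(A_l\cup A,X\cup B)$. Comparing edge by edge gives
$$\mathcal D(\max(u,u_0))\le\mathcal D(u)+\mathcal D(u_0).$$
Also $|X\cup B|\le n/8+3n/4$. So $(A_l\cup A,X\cup B)$ is weak, contrary to the maximality of $|X|$.

*Step 2: nonnegative functions.* Let $g\ge0$ vanish identically on at least $n/4$ blocks. For $j\in\mathbb Z$, put
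$$u^{(j)}=\min\big(1,\,2^{-j}(g-2^j)_+\big).$$
Then $g=\sum_j2^ju^{(j)}$, and the differences of the $u^{(j)}$ across any given edge have a common sign. Hence $\sum_j4^j\mathcal D(u^{(j)})\le\mathcal D(g)$. For $y\ge0$ we have
$$\sum_{j:\,2^{j+1}\le y}4^j\ge\frac{y^2}{16},\qquad\sum_{j:\,2^j<y}4^j\le\frac{4y^2}3 .$$
Apply (11) to $u^{(j)}$, multiply by $4^j$, and sum. This gives
$$\frac1{16}\sum_{P\notin X}\min_Pg^2\le\frac1{75}\sum_{P\notin X}\max_Pg^2+\frac{400}r\mathcal D(g).$$
Now use $\max_Pg^2\le2\min_Pg^2+2(\operatorname{osc}_Pg)^2$ and (1). Since $32/75<1/2$, we obtain
$$r\sum_{P\notin X}\max_Pg^2\le C\,\mathcal D(g).\tag{12}$$

*Step 3: arbitrary functions.* Let $z$ be the $\lceil n/4\rceil$-th smallest block maximum of $f$, and let $z'$ be its $\lceil n/4\rceil$-th largest block minimum. Then (12) applies to $(f-z)_+$ and to $(z'-f)_+$. For each of them, the value of $\mathcal D$ is at most $\mathcal D(f)$.

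More than $n/2$ blocks have both maximum at least $z$ and minimum at most $z'$. By (1), $rn(z-z')_+^2\le8\mathcal D(f)$. Since
$$|f-z|\le(f-z)_++(z'-f)_++(z-z')_+,$$
it follows that
$$r\sum_{P\notin X}\max_P(f-z)^2\le C\,\mathcal D(f).\tag{13}$$

*Step 4: the repaired blocks.* Match each $P\in X$ with a distinct block $P'\in Y\setminus X$. Then
$$\max_P|f-z|\le\operatorname{osc}_Pf+|f_{i_P}-f_l|+|f_l-f_{i_{P'}}|+\max_{P'}|f-z| .$$
Square this, sum over $P\in X$, and use (1) and (13). We conclude that
$$\operatorname{Var}(f)\le3r\sum_{P\in\mathcal P}\max_P(f-z)^2\le C_0\big(\mathcal D(f)+\mathcal R(f)\big).\qquad∎$$

*Proof of Lemma 5.* The bounds on $m$ follow from $N\le3n$ and the $n^2$ edges between $V_1$ and $V_2$.

*The value of $s$.* The links of a mixing weighting form a connected spanning graph, so $s\ge N-1\ge n$. For the upper bound, take the path, a spanning tree of $V_2\cup V_3$, a perfect matching between $V_1$ and $V_2$, and one edge from each probe to the path. These are at most $5n$ edges. Every $S_l$ contains all of $V_1$ or all of $V_2\cup V_3$. That part is connected, and every other vertex is linked to it.

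*Upper bound on $T$.* Give weight $2^{-d}$ to each of the at most $2n^2$ edges with an endpoint in $V_2$. The total weight is at most $2nk$. It suffices to show that $\operatorname{Var}\le4\mathcal E^l$ for each $l$.

For a probe $v$, the set $S_v$ is spanned by a complete bipartite graph between the $2^{d-1}$ hubs of $v$ and the larger set $V_1\cup\{v\}$. Its unweighted Laplacian has spectral gap $2^{d-1}$, so $\operatorname{Var}\le2\mathcal E^v$.

For any other $l$ we have $V_2\subseteq S_l$. Let $\bar f$ be the mean of $f$ on $V_2$, and let $\mathcal E_{ab}$ be the part of $\mathcal E^l(f)$ from edges between $V_a$ and $V_b$. Since $1/n\le2^{-d}$,
$$\sum_{V_2}(f-\bar f)^2\le\mathcal E_{22},\qquad\sum_{V_1\cap S_l}(f-\bar f)^2\le\mathcal E_{12}.$$
For a probe $v\in S_l$, average the inequality $(f_v-\bar f)^2\le2(f_v-f_i)^2+2(f_i-\bar f)^2$ over its hubs $i$. Each hub is adjacent to at most $2^{d-1}$ probes, so
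$$\sum_{V_3\cap S_l}(f-\bar f)^2\le4\mathcal E_{23}+2\mathcal E_{22}.$$
Adding the three estimates gives $\operatorname{Var}\le4\mathcal E^l$, and hence $T\le8nk$.

*Lower bound on $T$.* Let $w$ be mixing. For a probe $v$, put $f(u_i)=i/n$ and $f=0$ on $D_v$. Then
$$\frac n{16}\le\frac{n^2-1}{12n}\le\operatorname{Var}(f)\le\frac{|w|}{n^2}+w(V_1,D_v),$$
where $w(V_1,D_v)$ is the weight between the two sets. Sum over $k$ probes with distinct first coordinates. Their sets $D_v$ are disjoint, so $nk/16\le2|w|$.

*The covering bound.* Fix $a$, and suppose that a set meeting every $D_v$ contains exactly $j<d$ hubs with first coordinate $a$. At least $2^{d-j}-1\ge d-j$ nonzero vectors $y$ are orthogonal to all of these hubs. The corresponding probes $(a,y)$ must themselves belong to the set. So the set has at least $d$ elements for each of the $k$ values of $a$. ∎
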